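# Limits of dimension-free regret in personalized Gaussian mean estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study personalized mean estimation for $m$ users whose $d$-dimensional parameters come from a Gaussian population. In normalized units, the hierarchical James-Stein estimator of Zhou and Diggavi has worst-case total regret $d$, and regret $3$ when the coordinates of the population mean are equal. With unknown population variance, the two values are $d+2$ and $5$. We show that $3$ and $5$ can be lowered to $1+\epsilon$ and $3+\epsilon$ without raising the worst case. We determine the least $\epsilon$ up to a factor $e^{O(\sqrt d)}$, as $d\to\infty$ with $m\ge2$ fixed. For known variance and independent user randomness, we also find the exact conditional entropy per coordinate that the messages need for such guarantees, as $m\to\infty$ and then $d\to\infty$. Randomness shared by all users can strictly lower this rate.**

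## I. Introduction

Users with few samples can improve their own estimates by collaborating with users from the same population. Zhou and Diggavi [17] measure the outcome by the total regret against an oracle that knows the population. For a Gaussian population in $\mathbb R^d$ with known variance, they show that the minimax regret is $d$, in the units of Section II. Their hierarchical James-Stein (HJS) estimator attains this value and also adapts across coordinates. If the population mean is *homogeneous*, meaning that its coordinates are all equal, the regret is only $3$. With unknown variance, the worst-case and homogeneous regrets are $d+2$ and $5$.

An estimator designed only for homogeneous means has regret $1$ there, or $3$ with unknown variance, but its worst case is much larger. We ask how closely these two numbers can be approached while keeping the worst-case guarantee, and how much communication this takes.

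**Contributions:** For known variance, the least regret at homogeneous means among exactly minimax estimators is, as $d\to\infty$,
$$1+\exp\Big(-\tfrac{1-\log2}{2}\,d-\sqrt{\tfrac38\,d\log d}+O(\sqrt d)\Big).\tag{1}$$
Theorem III.2 proves this, together with the trade-off when the worst case may grow to $Kd$. The optimal expansion is attained by a discontinuous pretest estimator. Rules whose minimaxity follows from Stein's pointwise condition cannot attain its second term.

Theorem III.4 gives the corresponding expansion for unknown variance and fixed $m$, where the exponent depends on $m$. For known variance, many users and independent user randomness, Theorem IV.1 gives the exact trade-off among communication, worst-case regret and the exponent of the excess regret. Proposition IV.3 shows that shared randomness can beat that trade-off.

**Organization:** Section II states the problem. Section III treats unlimited communication and Section IV treats limited communication. The appendices contain the remaining proofs.

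## II. Problem Setting

The parameters $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ are i.i.d. from $G=\mathcal N(\boldsymbol\mu,\sigma^2\mathbb I_d)$. User $i$ has $n$ samples from $\mathcal N(\boldsymbol\theta_i,\sigma_o^2\mathbb I_d)$, with $\sigma_o^2$ known. Their average $\mathbf x_i$ is sufficient, and the residuals act as private randomness. Put $\sigma_n^2=\sigma_o^2/n$ and $\tau=\sigma^2+\sigma_n^2$. Then the $\mathbf x_i$ are i.i.d. $\mathcal N(\boldsymbol\mu,\tau\mathbb I_d)$, and the oracle estimate is $\hat{\boldsymbol\theta}_G(\mathbf x_i)=\mathbf x_i-\sigma_n^2(\mathbf x_i-\boldsymbol\mu)/\tau$.

Under communication constraints, user $i$ broadcasts a countably valued message $Z_i$. It is computed from $\mathbf x_i$, private randomness and a seed $U_i$. The seeds are independent of each other and of the data, and all users know them. User $i$ estimates $\boldsymbol\theta_i$ from its own data, the messages and the seeds. The budget is
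$$\sup_{\boldsymbol\mu}H_{\boldsymbol\mu}(Z_i\mid U_i)\le B\quad\text{for every }i.\tag{2}$$
The entropy and expected-length constraints of [17] both imply (2). Logarithms are natural.

### A. Performance metric

We use the normalized total regret
$$\mathrm{Reg}=\frac{\tau}{\sigma_n^4}\sum_{i=1}^m\mathbb E\|\hat{\boldsymbol\theta}_i-\hat{\boldsymbol\theta}_G(\mathbf x_i)\|^2 .$$
Let $\kappa=0$ if $\sigma$ is known and $\kappa=2$ if it is unknown. For $K\ge1$ and $\epsilon>0$, call an estimator *$(K,\epsilon)$-good* if
$$\mathrm{Reg}\le Kd+\kappa\ \text{ for all }\boldsymbol\mu\in\mathbb R^d,\qquad \mathrm{Reg}\le1+\kappa+\epsilon\ \text{ for all homogeneous }\boldsymbol\mu .$$
When $\sigma$ is unknown, both bounds must hold for every $\sigma\ge0$. In both cases, HJS is $(1,2)$-good [17, Theorems III.3 and III.4].

Let $\epsilon^*(K)$ be the infimum of those $\epsilon$ for which a $(K,\epsilon)$-good estimator exists without communication constraints. For known variance, let $B^*_{d,m}(K,\epsilon)$ be the infimum of the budgets that allow one.

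### B. Related works

Doing well at a favored parameter under a cap on the maximum risk goes back to Hodges and Lehmann [9]. Bickel [4] studied it for a normal mean. Berger [3] treated the multivariate problem with the cap imposed on Stein's unbiased risk estimate. Pretest estimators are studied in [13], and the choice between pooled and separate shrinkage in [7].

The positive-part James-Stein rule with doubled constant is minimax [1], and it already attains the first term of the exponent in (1). We know of no earlier minimax rule that attains the second term, and no matching lower bound over all estimators. Our lower bound is a truncated mixture version of the constrained risk inequality of Brown and Low [5].

Worst-case risk under communication constraints is studied in [2], [6] and, as the Gaussian CEO problem, in [12]. Those results do not address a simultaneous guarantee at homogeneous means. The benefit of a shared random subspace is known in distributed testing [14], and Proposition IV.3 borrows that idea. Our encoder uses the Poisson functional representation [11], as [17] does, with the general base measures of [10].

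## III. Personalized estimation without constraints

Write $\hat{\boldsymbol\theta}_i=\mathbf x_i-\sigma_n^2a_i$, and stack the $\mathbf x_i$ and $a_i$ into $\mathbf x,a\in\mathbb R^{md}$. Then
$$\mathrm{Reg}=\tau\,\mathbb E\|a-(\mathbf x-\mathbb E\mathbf x)/\tau\|^2.$$
Let $\mathbf e=\mathbf 1_d/\sqrt d$, let $\Pi$ project onto $\mathbf e^\perp$, and put $p=d-1$, $q=(m-1)d$ and $N=p+q$. In a suitable orthonormal basis, $\mathbf x=(W,X,Y)$, where
$$W=\sqrt m\,\mathbf e^\top\bar{\mathbf x},\qquad X=\sqrt m\,\Pi\bar{\mathbf x}\in\mathbb R^p,$$
and the centered vector $Y\in\mathbb R^q$ holds the deviations from the user average $\bar{\mathbf x}$. Put $V=(X,Y)$ and $\xi=\mathbb EX$. The *level* $u=\|\xi\|^2/(p\tau)$ vanishes exactly at homogeneous means.

The table defines a pooled estimator $a^0$, the HJS estimator $a^1$ of [17, (7) and (8)], a test statistic and three functions.

| | Known variance | Unknown variance |
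|---|---|---|
| $a^0$ | $(0,\,V/\tau)$ | $\big(0,\,\frac{(N-2)V}{\Vert V\Vert^2}\big)$ |
| $a^1$ | $\big(0,\,\frac{(p-2)X}{\Vert X\Vert^2},\,\frac Y\tau\big)$ | $\big(0,\,\frac{(p-2)X}{\Vert X\Vert^2},\,\frac{(q-2)Y}{\Vert Y\Vert^2}\big)$ |
| $F$ | $\frac{\Vert X\Vert^2}{p\tau}$ | $\frac{\Vert X\Vert^2/p}{\Vert Y\Vert^2/q}$ |
| $\rho(u)$ | $u$ | $\frac{mu}{m+u}$ |
| $g(u)$ | $\frac12\big(u-\log(1+u)\big)$ | $\frac12\big(m\log(1+\frac um)-\log(1+u)\big)$ |
| $v(u)^2$ | $2+4u$ | $2+4u+\frac{2(1+u)^2}{m-1}$ |

Fix $K\ge1$. For unknown variance, also fix $m\ge2$ and assume $K<m$. Define $u_*\ge1$ by $\rho(u_*)=K$, and put $v_*=v(u_*)$ and $L=\sqrt{\log p}$. Our estimator is
$$a=\begin{cases}a^0,&F\le f_*,\\ a^1,&F>f_*,\end{cases}\qquad f_*=1+u_*+\frac{v_*(L-1)}{\sqrt p}.\tag{3}$$

The threshold can be understood as follows. Just above $u_*$, at distance of order $p^{-1/2}$, the pooled estimator exceeds the cap by order $\sqrt p$. Switching to HJS saves order $p$. It therefore suffices to switch with probability about $p^{-1/2}$, which places the threshold about $L$ standard deviations above the typical value of $F$.

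All quantities in (3) scale with $\tau$, so we take $\tau=1$ in the analysis. Let $P_u$ denote probability at level $u$, let $\ell_j=\|a^j-(\mathbf x-\mathbb E\mathbf x)\|^2$, and let $\bar\Phi$ be the standard normal tail. Unless indicated otherwise, constants depend only on $K$ and, for unknown variance, on $m$. The following standard estimates are proved in Appendix A.

**Lemma III.1.** *For large $p$:*

*(a) Uniformly in $u\ge0$, we have $\mathbb E\ell_0=p\rho(u)+O(1)$, $\mathbb E\ell_j^2\le Cp^2(1+u)^2$, and*
$$\mathbb E\ell_1\le d+\kappa-\frac{(p-2)^2}{p-2+pu}.$$

*(b) Fix $\delta>0$ and let $u\le u_*+1$. Outside an event of probability $e^{-c_\delta p}$, the variables $\ell_0/p$, $\ell_1/p$ and $F$ are within $\delta$ of $\rho(u)$, $u/(1+u)$ and $1+u$, respectively.*

*(c) If $u$ and $f-1$ are within $2v_*L/\sqrt p$ of $u_*$, then*
$$P_u(F>f)=\bar\Phi(z)+O(p^{-1/2}),\qquad z=\frac{\sqrt p\,(f-1-u)}{v_*}+O\Big(\frac{\log p}{\sqrt p}\Big).$$

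*(d) Uniformly for $w$ in compact subsets of $(0,\infty)$, $\log P_0(F>1+w)=-pg(w)+O(\log p)$.*

*(e) The probability $P_u(F>f)$ increases with $u$. Let $\varphi\ge0$ be a function of $X$ (known variance) or of $V/\|V\|$ (unknown variance). If $\xi$ is uniform on the sphere of level $u$, then*
$$\mathbb E[\varphi;F\le f]\le\mathbb E_0\varphi\,/\,P_0(F>f).$$

### A. Known variance

**Theorem III.2.** *For known variance and fixed $K\ge1$, as $d\to\infty$,*
$$\log\epsilon^*(K)=-\frac{K-\log(1+K)}2\,d-\frac{K\sqrt{2+4K}}{2(1+K)}\sqrt{d\log d}+O(\sqrt d),$$
*uniformly in $m$. The estimator (3) attains this expansion.*

We state the key inequality for a general precision matrix, because Section IV needs that form. Here $P_u$ and $F$ refer to the known-variance model.

**Lemma III.3.** *Let $S\sim\mathcal N(J\vartheta,J)$, where $0\prec J\preceq\mathbb I_d$. Let $J_\perp$ be the compression of $J$ to $\mathbf e^\perp$, and put $t=\operatorname{tr}(J_\perp^{-1})/p$. Suppose an estimator of $\vartheta$ has mean square error at most $Kd$ everywhere and at most $1+\epsilon$ on $\mathbb R\mathbf e$. Then $\mathbf e^\top J\mathbf e\ge1-\epsilon$ and $pt\le Kd$. Moreover, for all $u,f>0$,*
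$$Kd\ \ge\ ptu\,P_u(F\le f)-\sqrt{\frac{8ptu\,\epsilon}{P_0(F>f)}}.\tag{4}$$

*Proof of Lemma III.3.* Put the hyper prior $\omega\sim\mathcal N(0,M)$ on $\vartheta=\omega\mathbf e$. The Bayes risk for $\omega$ is $(\mathbf e^\top J\mathbf e+1/M)^{-1}$. Letting $M\to\infty$ gives $\mathbf e^\top J\mathbf e\ge1/(1+\epsilon)\ge1-\epsilon$.

For $M=1/\epsilon$, this Bayes risk is at least $1-\epsilon$. Hence there is an $\omega_0$ such that, at $\vartheta=\omega_0\mathbf e$, the risk of the component in $\mathbf e^\perp$ is at most $2\epsilon$.

Now restrict to $\vartheta=\omega_0\mathbf e+\eta$ with $\eta\perp\mathbf e$. This model has a sufficient statistic $X\sim\mathcal N(\xi,\mathbb I_p)$, where $\xi=J_\perp^{1/2}\eta$. Conditioning on $X$ gives an estimator $\delta(X)$ of $\eta$ with risk at most $Kd$ and $\mathbb E_0\|\delta\|^2\le2\epsilon$. Gaussian priors of growing variance give $pt\le Kd$.

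Finally, take $\xi$ uniform on the sphere of level $u$. Then $\mathbb E\|\eta\|^2=ptu$, and $F$ is independent of $\xi$. We use
$$\|\delta-\eta\|^2\ge(\|\eta\|^2-2\|\delta\|\|\eta\|)\,\mathbf 1\{F\le f\}.$$
Taking expectations and applying Cauchy-Schwarz and Lemma III.1(e) proves (4). □

*Proof of Theorem III.2.* The upper bound is proved in Appendix B. For the lower bound, write $a_i=\mathbf x_i-\hat{\boldsymbol\mu}_i$, so that
$$\mathrm{Reg}=\sum_i\mathbb E\|\hat{\boldsymbol\mu}_i-\boldsymbol\mu\|^2.\tag{5}$$
Averaging the $\hat{\boldsymbol\mu}_i$ and conditioning on $\bar{\mathbf x}$ cannot increase (5). Thus Lemma III.3 applies with $J=\mathbb I_d$ and $t=1$. Take
$$u=u_*+A/\sqrt p,\qquad f=1+u+v_*L/\sqrt p.\tag{6}$$
By Lemma III.1(c), $P_u(F>f)\le C/\sqrt p$ for large $p$, with $C$ independent of $A$. For a large constant $A$, it follows that $puP_u(F\le f)-Kd\ge\sqrt p$. Then (4) gives $\epsilon\ge cP_0(F>f)$. By Lemma III.1(d) and Taylor expansion,
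$$\log P_0(F>f)=-pg(u_*)-g'(u_*)v_*\sqrt{p\log p}+O(\sqrt p).\tag{7}$$
Substituting $u_*=K$ and $p=d-1$ finishes the proof. □

**Remark:** For $K=1$, the theorem answers a classical question. Among all minimax estimators of $\xi$ from $X\sim\mathcal N(\xi,\mathbb I_p)$, the least risk at the origin is the exponential term in (1), with $d=p+1$.

Stein's pointwise condition misses the second term, by an argument essentially due to [8]. Suppose $\delta(x)=x+h(x)$, with $h$ locally Lipschitz away from zero and $2\operatorname{div}h+\|h\|^2\le0$. Let $b(r)$ be $r^{p-1}$ times the average inward component of $h$ on the sphere of radius $r$. The divergence theorem and Jensen's inequality give $b'\ge r^{1-p}b^2/2$. Integrating to infinity gives $b(r)\le2(p-2)r^{p-2}$. Hence
$$\mathbb E_0\|\delta\|^2\ge\mathbb E_0\big(\|X\|-2(p-2)/\|X\|\big)_+^2=e^{-g(1)p+O(\log p)}.$$

**Remark:** The improvement has an unavoidable price at intermediate levels. For $J=\mathbb I_d$, the proof of (4) uses the cap only at level $u$. Thus excess regret $e^{-Ed}$ forces regret at least $(u-o(1))d$ somewhere on each fixed level with $g(u)<E$. HJS has regret about $ud/(1+u)$ there, so (3) does not dominate it.

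### B. Unknown variance

**Theorem III.4.** *For unknown variance, fix $m\ge2$ and $1\le K<m$, and let $u_*=Km/(m-K)$. With $g$ and $v$ from the right column of the table, as $d\to\infty$,*
$$\log\epsilon^*(K)=-g(u_*)\,d-g'(u_*)v(u_*)\sqrt{d\log d}+O(\sqrt d).$$
*The estimator (3) attains this expansion. For $K=1$, the leading exponent is*
$$g(u_*)=\frac12\Big(m\log\frac m{m-1}-\log\frac{2m-1}{m-1}\Big).$$

For $K\ge m$, the pooled estimator itself meets the cap and has no excess regret.

*Proof of Theorem III.4.* The upper bound is proved in Appendix B. For the lower bound, Appendix C shows that a $(K,\epsilon)$-good estimator may be taken to have the form
$$a=a^0+h,\qquad h=\big(0,\ k(V/\|V\|)/\|V\|\big).$$
At $u=0$, the norm and direction of $V$ are independent, and $\mathbb E\|V\|^{-2}=1/(N-2)$. Expanding the square therefore gives
$$\mathrm{Reg}=3+\mathbb E_0\|h\|^2=3+\mathbb E_0\|k\|^2/(N-2).\tag{8}$$
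In particular, $\mathbb E_0\|k\|^2\le N\epsilon$.

Choose $u$ and $f$ as in (6), with $\xi$ uniform on the sphere of level $u$. The loss saved relative to $a^0$ is at most $\ell_0$, and also at most $2\|h\|\sqrt{\ell_0}$. Hence
$$\mathbb E\ell_0-(Kd+2)\le\mathbb E[\ell_0;F>f]+2\sqrt{\mathbb E[\|k\|^2;F\le f]\ \mathbb E[\ell_0/\|V\|^2]}.$$
We bound the terms using Lemma III.1.

- By (a), the left side is at least $\rho'(u_*)A\sqrt p/2$ for large $p$.
- By (a)–(c), the first term on the right is at most $C\sqrt p$, with $C$ independent of $A$.
- By (a) and $\mathbb E\|V\|^{-4}=O(p^{-2})$, we have $\mathbb E[\ell_0/\|V\|^2]=O(1)$.
- By (e), $\mathbb E[\|k\|^2;F\le f]\le N\epsilon/P_0(F>f)$.

For a large constant $A$, these bounds give $\epsilon\ge cP_0(F>f)$. The expansion (7) completes the proof. □

## IV. Personalized estimation with communication constraints

In this section the variance is known, $\tau=1$, and $g(u)=\frac12(u-\log(1+u))$. By Theorem III.2, no budget allows excess regret $e^{-Ed}$ with $E>g(K)$ in large dimension. For smaller $E$, the cost is as follows.

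**Theorem IV.1.** *Fix $K>1$ and $0<E<g(K)$. Define*
$$R(K,E)=\frac E2+\frac12\log\frac K{K-w},\qquad w=\max\{1,g^{-1}(E)\}.$$
*With independent seeds and the budget (2),*
$$\lim_{d\to\infty}\frac1d\liminf_{m\to\infty}B^*_{d,m}(K,e^{-Ed})=\lim_{d\to\infty}\frac1d\sup_mB^*_{d,m}(K,e^{-Ed})=R(K,E).$$

**Remark:** As $E\to0$, the rate tends to $\frac12\log\frac K{K-1}$, the many-user Gaussian CEO value [12]. The term $E/2$ pays for describing the coordinate along $\mathbf e$ very accurately. Testing homogeneity costs nothing further until $E=(1-\log2)/2$. Beyond this threshold, the users must describe their data more finely than the worst-case guarantee requires.

### A. Estimation via Poisson representation

**Lemma IV.2.** *For every $\Lambda\succ0$, a message and its seed can determine a vector $\mathbf y$ with $\mathbf y\mid\mathbf x\sim\mathcal N(\mathbf x,\Lambda)$ and*
$$\sup_{\boldsymbol\mu}H_{\boldsymbol\mu}(Z\mid U)\le I+\log(I+1)+4,\qquad I=\tfrac12\log\det(\mathbb I_d+\Lambda^{-1}).$$

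*Proof.* Let $U=\{(Y_k,T_k)\}$ be a Poisson process with Lebesgue intensity on $\mathbb R^d\times\mathbb R_+$. Send the index of the point minimizing $T_k/\mathcal N(Y_k;\mathbf x,\Lambda)$, and let $\mathbf y$ be that $Y_k$.

For a fixed $\boldsymbol\mu$, let $Q$ be the density of $\mathcal N(\boldsymbol\mu,\mathbb I_d+\Lambda)$. The points $(Y_k,T_k/Q(Y_k))$ form a Poisson process with intensity $Q(y)\,dy\,dt$. For this process, our rule is exactly the Poisson functional representation with reference $Q$. By [11, Theorem 1 and its proof], its output has the required conditional law, and the rank of the selected point has entropy at most $I+\log(I+1)+4$. Given $U$, that rank determines $Z$. □

*Proof of the upper bound in Theorem IV.1.* Put $\epsilon=e^{-Ed}$ and fix $w<w'<K$. Apply Lemma IV.2 with noise variance $\epsilon/2$ along $\mathbf e$ and $K/w'-1$ on $\mathbf e^\perp$. The budget is
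$$\frac12\log(1+2/\epsilon)+\frac p2\log\frac K{K-w'}+O(\log d).$$
Every user forms the average $\bar{\mathbf y}$ and estimates $\mathbf e^\top\boldsymbol\mu$ by $\mathbf e^\top\bar{\mathbf y}$. On $\mathbf e^\perp$, it applies the known-variance pretest rule with cap $w'$ to $\sqrt m\,\Pi\bar{\mathbf y}$, whose variance is $K/w'$.

By (5) and Theorem III.2, the regret is always at most
$$1+\epsilon/2+(K/w')(w'd-1)\le Kd.$$
At homogeneous means it is at most $1+\epsilon/2+e^{-g(w')d+o(d)}\le1+\epsilon$. Both inequalities hold for large $d$, uniformly in $m$. Let $w'\downarrow w$. □

### B. Lower bound under communication constraints

*Proof of the lower bound in Theorem IV.1.* Fix $d$ and put $\epsilon=e^{-Ed}$. Consider $(K,\epsilon)$-good protocols with budget $B$ along a sequence $m\to\infty$. Appendix D produces a matrix $0\prec J\preceq\mathbb I_d$ with
$$-\tfrac12\log\det(\mathbb I_d-J)\le B,\tag{9}$$
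and an estimator satisfying the hypotheses of Lemma III.3 for this $J$.

That lemma gives $1-\mathbf e^\top J\mathbf e\le\epsilon$ and $t\le K+o(1)$, where $o(1)$ refers to $d\to\infty$. Next fix $0<u<u'<g^{-1}(E)$ and use (4) with $f=1+u'$. We have $P_u(F\le f)\to1$. By Lemma III.1(d), $\epsilon/P_0(F>f)\to0$. Therefore $t\le K/u+o(1)$. Since $u<g^{-1}(E)$ was arbitrary, $t\le K/w+o(1)$.

Fischer's determinant inequality gives
$$\det(\mathbb I_d-J)\le(1-\mathbf e^\top J\mathbf e)\det(\mathbb I_p-J_\perp).$$
The function $y\mapsto-\log(1-1/y)$ is convex and decreasing on $(1,\infty)$. Applying Jensen's inequality to the eigenvalues of $J_\perp^{-1}$, we obtain from (9)
$$B\ge\frac12\log\frac1\epsilon-\frac p2\log\Big(1-\frac1t\Big)\ge dR(K,E)-o(d).\qquad\square$$

**Remark:** The lower bound uses only means near zero. It therefore holds on the class $\|\boldsymbol\mu\|^2\le d$ of [17], under either communication constraint used there.

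On a ball $\|\boldsymbol\mu\|^2\le D_d$ with $0<D_d=o(d)$, the rate is also achievable in expected length. Use the encoder of [17] with reference $\mathcal N(0,\mathbb I_d+\Lambda)$. Its expected divergence is at most $I+D_d/2$, so its expected length is $I+o(d)$. We do not claim achievability in expected length on larger balls.

The independence of the seeds is needed. Appendix E proves the following.

**Proposition IV.3.** *Fix $E>(e-2)/2$ and a sufficiently large $K$. Suppose the users also share a uniformly random orthonormal basis of $\mathbf e^\perp$, and (2) is conditioned on this basis. Then there is an $R'<R(K,E)$ such that budget $R'd$ allows a $(K,e^{-Ed})$-good protocol for all large $d$ and all $m$.*

## V. Conclusion

The dimension-free regrets $3$ and $5$ of hierarchical James-Stein estimation can be reduced to $1+\epsilon$ and $3+\epsilon$ at no worst-case cost. We determined the two leading terms of the least $\log\epsilon$ in high dimension. For known variance and many independently randomized users, we also determined the communication rate that such guarantees require. The exact rate remains open for fixed $m$, for unknown variance, and with randomness shared by all users.

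## Appendix

### A. Proof of Lemma III.1

(a) For known variance, $\ell_0=(W-\mathbb EW)^2+pu$. For the other losses, let $Z\sim\mathcal N(\zeta,\mathbb I_k)$ with $k>4$ and $\lambda=\|\zeta\|^2$. Stein's identity gives
$$\mathbb E\Big\|\frac{(k-2)Z}{\|Z\|^2}-(Z-\zeta)\Big\|^2=k-(k-2)^2\,\mathbb E\|Z\|^{-2}.$$
With $M\sim\mathrm{Poisson}(\lambda/2)$,
$$\frac1{k-2+\lambda}\le\mathbb E\|Z\|^{-2}=\mathbb E\frac1{k-2+2M}\le\frac1{k-4+\lambda}.$$
The first inequality is Jensen's. The second follows from $\lambda\mathbb E\psi(M)=2\mathbb E[M\psi(M-1)]$. Applying these facts to $X$, $Y$ and $V$ gives the means. The second moments follow from $\mathbb E\|Z\|^{-4}\le1/((k-2)(k-4))$.

(b) Expand the squares in $\ell_0$ and $\ell_1$. The three variables are then continuous functions of $u$ and
$$\frac{(W-\mathbb EW)^2}p,\quad\frac{\|X-\xi\|^2}p,\quad\frac{\langle\xi,X-\xi\rangle}p,\quad\frac{\|Y\|^2}q,$$
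with convergent coefficients. These four quantities concentrate exponentially at $0,1,0,1$. Substitution gives the stated values. For known variance, $Y$ does not appear.

(c) Rotate so that all coordinates of $\xi$ equal $\sqrt u$. For unknown variance, $F>f$ means that $\|X\|^2-(fp/q)\|Y\|^2>0$. This is a sum of $O(p)$ independent terms with bounded third moments. Its mean is $p(1+u-f)$, and its variance is
$$p(2+4u+2f^2p/q)=p\big(v_*^2+O(L/\sqrt p)\big).$$
The Berry-Esseen theorem gives the claim. For known variance, use $\|X\|^2-fp$.

(d) Under $P_0$, $\|X\|^2$ is $\chi_p^2$ and $\|X\|^2/\|V\|^2$ is $\mathrm{Beta}(p/2,q/2)$. By Stirling's formula, the density of the relevant normalized variable at the threshold is $e^{-pg(w)+O(\log p)}$. Integrating over an interval of length $1/p$ gives the lower bound. The upper bound follows from Chernoff's bound in the first case, and from monotonicity of the density beyond its mode in the second.

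(e) In the stated mixture, the directions of $X$ and $Y$ are uniform and independent of their norms and of each other. The relevant likelihood ratio is therefore that of the noncentral chi-square or beta law to the central one. The Poisson mixture representation shows that this is an increasing function $\Gamma(F)$, and also gives monotonicity in $u$. Finally,
$$1\ge P_u(F>f)\ge\Gamma(f)P_0(F>f),$$
so the likelihood ratio is at most $1/P_0(F>f)$ on $\{F\le f\}$. □

### B. Upper bounds in Theorems III.2 and III.4

*Worst-case regret.* Put
$$\gamma=\frac12\min_{1/2\le u\le u_*+1}\Big(\rho(u)-\frac u{1+u}\Big)>0.$$
Apply Lemma III.1(b) with $\delta=\min\{\gamma/2,1/2\}$. Outside the exceptional event, $F>f_*$ implies $u\ge1/2$, and hence $\ell_0-\ell_1\ge\gamma p$. The exceptional event contributes $o(1)$ to the regret by Cauchy-Schwarz. Thus, for $u\le u_*+1$,
$$\mathrm{Reg}\le p\rho(u)+C-\gamma p\,P_u(F>f_*).\tag{10}$$
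Let $\gamma'=\min\{1,\gamma/4\}$. We show that $\mathrm{Reg}\le Kd+\kappa$ for large $p$ in four ranges, using that $\rho$ is concave with $0<\rho'\le1$.

1) *$u\le u_*-p^{-1/2}$.* The right side of (10) is at most $Kp-\rho'(u_*)\sqrt p+C\le Kd$.

2) *$u_*-p^{-1/2}\le u\le u_*+v_*L/\sqrt p$.* Use monotonicity and Lemma III.1(c) at the left endpoint. Since $v_*\ge\sqrt6$,
$$P_u(F>f_*)\ge\bar\Phi(L-\tfrac12)-\frac C{\sqrt p}\ge\frac{c\,e^{L/2}}{L\sqrt p}.$$
The last term of (10) therefore outweighs $p\rho(u)-Kp+C\le v_*L\sqrt p+C$.

3) *$u_*+v_*L/\sqrt p\le u\le u_*+\gamma'$.* The same argument gives $P_u(F>f_*)\ge1/2$. So (10) is at most $Kp+\gamma p/4+C-\gamma p/2\le Kd$.

4) *$u\ge u_*+\gamma'$.* Here $(1+u)/f_*\ge1+c_1(1+u)$ for some $c_1>0$. With $c_2=c_1/(2+2c_1)$, the event $F\le f_*$ implies
$$\|X\|^2\le(1-c_2)p(1+u)\quad\text{or}\quad\|Y\|^2\ge q\big(1+c_1(1+u)/2\big).$$
Only the first alternative is needed for known variance. Chernoff bounds give probability at most $Ce^{-cp(1+u)}$. By Lemma III.1(a) and Cauchy-Schwarz,
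$$\mathrm{Reg}\le d+\kappa-\frac{(p-2)^2}{p-2+pu}+Cp(1+u)e^{-cp(1+u)/2}\le d+\kappa.$$

*Regret at homogeneous means.* The excess over $1+\kappa$ equals $\mathbb E_0[\|a^1-a^0\|^2;F>f_*]$. This is immediate for known variance, and follows from (8) otherwise.

Let $j=\lfloor p/4\rfloor$. The identities
$$\mathbb E(\chi_k^2)^{-j}=\prod_{i=1}^j(k-2i)^{-1},\qquad\mathbb E(\chi_k^2)^j=\prod_{i=0}^{j-1}(k+2i)$$
show that $\|a^1-a^0\|^2$ has $L^j$ norm $O(p)$. By Hölder's inequality, the excess is at most $CpP_0(F>f_*)^{1-1/j}$. Since $\log(1/P_0(F>f_*))=O(p)$, this is at most $C'pP_0(F>f_*)$. Expansion (7) also holds for $f_*$, which proves both upper bounds. □

### C. Reduction to equivariant estimators

This is the Hunt-Stein argument (see [16]), adapted to the restriction $\tau\ge\sigma_n^2$. By Jensen's inequality, estimators may be taken nonrandomized.

For $0<s\le1$, let $\mathcal A_s$ be the set of functions $a$ satisfying both $(K,\epsilon)$ bounds for all $\tau\ge s$. The regret of $\mathbf x\mapsto c\,a(c\mathbf x)$ at $(\boldsymbol\mu,\tau)$ equals that of $a$ at $(c\boldsymbol\mu,c^2\tau)$. Hence every $\mathcal A_s$ is nonempty if a good estimator exists.

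Each $\mathcal A_s$ is convex and bounded in $L^2(\mathcal N(0,\mathbb I_{md}))$, and it is closed by Fatou's lemma. It is therefore weakly compact, and the intersection $\mathcal A$ of these nested sets is nonempty. On $\mathcal A$, the weak topology agrees with the weaker Hausdorff topology defined by bounded, compactly supported test functions. Translations of $W$ and the above scalings are thus continuous affine self-maps of $\mathcal A$.

By the Markov-Kakutani theorem, the translations have a nonempty compact convex set of fixed points. The scalings preserve this set, so a second application gives a common fixed point. By Fubini's theorem, it agrees almost everywhere with a function of $V$ alone that is homogeneous of degree $-1$. Its $W$-component is independent of $W$, so setting that component to zero cannot increase the regret. This gives the form used in Theorem III.4. □

### D. The limit experiment in Theorem IV.1

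Under $\boldsymbol\mu=0$, put $S_j=\mathbb E[\mathbf x_j\mid Z_j,U_j]$ and $J_j=\mathbb ES_jS_j^\top$. The error covariance of $S_j$ is $\mathbb I_d-J_j$. The Gaussian maximum entropy bound gives
$$-\tfrac12\log\det(\mathbb I_d-J_j)\le I(\mathbf x_j;Z_j,U_j)\le H(Z_j\mid U_j)\le B.$$
By concavity of $\log\det$, the same bound holds for $m^{-1}\sum_jJ_j$. Pass to a subsequence on which this average converges to $J$. Then (9) holds.

For fixed $\vartheta$, the likelihood ratio of $(Z_j,U_j)$ at $\boldsymbol\mu=\vartheta/\sqrt m$, relative to $\boldsymbol\mu=0$, is
$$\mathbb E\big[e^{\vartheta^\top\mathbf x_j/\sqrt m-\|\vartheta\|^2/(2m)}\mid Z_j,U_j\big]=1+\vartheta^\top S_j/\sqrt m+r_j.$$
Conditional expectation contracts moments. Uniformly over encoders, we therefore have $\mathbb Er_j=0$, $\mathbb Er_j^2=O(m^{-2})$ and $\mathbb E\|S_j\|^4=O(1)$.

These ratios are independent because the seeds are. Thus $\sum_jr_j\to0$ in probability. Taylor expansion and Lyapunov's theorem show that their product is
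$$\exp\big(\vartheta^\top S^{(m)}-\tfrac12\vartheta^\top J\vartheta+o_P(1)\big),\qquad S^{(m)}=m^{-1/2}\sum_jS_j\Rightarrow\mathcal N(0,J).$$

Choose a user $i$ uniformly at random, and set $T_m=\sqrt m\,\hat{\boldsymbol\mu}_i$. By (5), its mean square error about $\vartheta$ is the total regret. Revealing $i$ and $\mathbf x_i$ replaces one factor of the likelihood ratio by another. Both factors tend to one in probability, so the expansion is unchanged.

Under $\boldsymbol\mu=0$, the pair $(T_m,S^{(m)})$ is tight. Along a subsequence it converges to some $(T,S)$. By Le Cam's third lemma [15, Theorem 6.6], its limit under $\vartheta/\sqrt m$ is this law tilted by $\exp(\vartheta^\top S-\vartheta^\top J\vartheta/2)$.

Hence $T$ is a randomized estimator based on $S\sim\mathcal N(J\vartheta,J)$. By Fatou's lemma, its risk is at most $Kd$ everywhere and at most $1+\epsilon$ on $\mathbb R\mathbf e$. Bounded risk forces $J$ to be nonsingular. □

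### E. Proof of Proposition IV.3

Fix a small $\gamma>0$. For large $K$, put
$$K'=(1-\gamma)K,\qquad\alpha=\frac{2E}{(1-3\gamma)\sqrt K},\qquad k=\lceil\alpha p\rceil.$$
Treat the direction $\mathbf e$ as in Section IV-A. In the shared basis, apply Lemma IV.2 with noise variance $\sqrt K-1$ on the first $k$ directions and $K'-1$ on the rest. Then $\hat\xi=\sqrt m\,\Pi\bar{\mathbf y}$ equals $\xi$ plus Gaussian noise $\zeta$ with $\mathbb E\|\zeta\|^2\le K'p$.

Let $\hat\xi_1$ be the first block, and let $M$ be a large constant. Estimate $\xi$ by zero if
$$\|\hat\xi_1\|^2/\sqrt K\le k\big(1+(1-2\gamma)\sqrt K\big)\quad\text{and}\quad\|\hat\xi\|^2\le Mp,$$
and by $\hat\xi$ otherwise.

If $\|\xi\|^2\le K'p$, the risk is at most $\mathbb E\max\{K'p,\|\zeta\|^2\}\le K'p+o(p)$.

If $\|\xi\|^2>K'p$, the random block contains a fraction $\alpha+o_P(1)$ of $\|\xi\|^2$. The first inequality then holds with probability $o(1)$, uniformly in $\xi$. When zero is output, the loss is at most $2Mp+2\|\zeta\|^2$. The risk is again at most $K'p+o(p)$, so the total regret is at most $Kd$ for large $d$.

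At $\xi=0$, Chernoff's bound shows that a nonzero output has probability at most
$$e^{-kg((1-2\gamma)\sqrt K)}+e^{-pg(M/K'-1)}.$$
For large $K$ and then large $M$, both exponents, divided by $p$, exceed $E$. Hölder's inequality, as in Appendix B, bounds the risk on $\mathbf e^\perp$ by $e^{-Ed}/2$ for large $d$. The protocol is therefore $(K,e^{-Ed})$-good.

Its limiting budget per coordinate is
$$\frac E2+\frac1{2K}\Big(\frac1{1-\gamma}+\frac{2E}{1-3\gamma}+o(1)\Big)\qquad(K\to\infty),$$
whereas $R(K,E)=E/2+(w+o(1))/(2K)$. Since $E>(e-2)/2$, we have $w>e-1$, and so $w=2E+\log(1+w)>2E+1$. Taking $\gamma$ small and then $K$ large gives a strictly smaller rate. □
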